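# Activized Learning with a Limited Pool: The Price of an Unknown Noise Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Hanneke (2013) showed that, for VC classes under uniform classification noise, every passive learner can be converted into an active learner with asymptotically smaller label complexity on all nontrivial distributions. Their conversion may read unlimited unlabeled data. We determine how far this requirement can be lowered, for VC classes containing thresholds, when the label budget is $n$ and the noise rate lies in a known Borel set.

If that set is uncountable, then $\exp(n^\gamma)$ unlabeled examples suffice for every $\gamma>0$, but $\exp(n^{o(1)})$ do not. Indeed, for each pool size of the latter kind we construct a passive learner over which no active learner can guarantee even a constant-factor saving. If the set is countable, as when the rate is known or rational, then any $\omega(n)$ unlabeled examples suffice, and $O(n)$ do not. The positive results hold for every VC class. They are asymptotic and place no limit on computation.

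## 1. Introduction

An active learner receives a pool of unlabeled examples and chooses which of them to have labeled. Since labels are the expensive resource, theory often treats the pool as infinite. This is a harmless idealization when a modest pool would do as well. When a guarantee needs a superpolynomial pool, the idealization is an essential part of the result.

We examine this issue for *activized learning* (Hanneke, 2012). A *universal activizer* takes an arbitrary passive algorithm and matches its excess error, up to a constant factor, with a vanishing fraction of its labels. Strengthening a result of Balcan, Hanneke, and Vaughan (2010), Hanneke (2012) constructed universal activizers for all VC classes in the realizable case. Yang and Hanneke (2013) extended this to the uniform classification noise model of Angluin and Laird (1988).

Their method infers most labels of a large sample and adds artificial noise at many guessed rates. It trains the passive algorithm once per guess, then compares the resulting classifiers on points where they disagree. Accurate classifiers rarely disagree, so this last step has no bound on the unlabeled data it reads. One might expect a better selection rule to remove this cost.

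In this work, we show that the cost cannot be removed. Even for thresholds under the uniform distribution, there is no universal activizer with a polynomial pool, or with any pool of size $\exp(n^{o(1)})$. We also show that the cause is the unknown noise rate. If the rate belongs to a given countable set, every VC class has a universal activizer with a pool of size $n\log\log n$, or any other superlinear size. Thus a nearly linear pool handles all rational noise rates at once, while no polynomial pool handles all rates in an interval, however short.

Pool size has been studied in other forms. Dasgupta (2005) gave a trade-off between labeled and unlabeled examples in the realizable case, and Hanneke (2012) remarks that his own analysis does not describe such a trade-off. Balcan and Feldman (2013) point out the difficulty of an unknown noise rate in a different reduction for active learning. The closest negative result is the agnostic counterexample of Hanneke (2012), from which we take the idea of a passive learner that reads the target off the noise. That example uses nonuniform noise, as it must when the pool is unlimited. To our knowledge, no superlinear lower bound on the pool of an activizer was known, and neither was the sufficiency of every superlinear pool, even without noise.

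Section 2 gives the definitions and an overview. Section 3 adapts the shatterable-sets method to a small pool. Section 4 constructs the two activizers, and Section 5 proves the lower bounds.

## 2. Notation and Definitions

Let $\mathbb C$ be a nonempty class of classifiers $\mathcal X\to\{-1,+1\}$ with VC dimension $d<\infty$. We make the customary measurability assumptions.

**Definition 1.** For $H\subseteq[0,1/2)$, the set $\mathrm{UniformNoise}(\mathbb C;H)$ consists of the distributions $\mathcal D_{XY}$ of the following form. The point $X$ has an arbitrary marginal $\mathcal D$. For some target $f\in\mathbb C$ and rate $\eta\in H$, the label $Y$ is $f(X)$, flipped with probability $\eta$ independently of $X$.

Write $\mathrm{er}(h)=\mathbb P(h(X)\ne Y)$ and $\rho(h)=\mathcal D(h\neq f)$, so that $\mathrm{er}(h)-\eta=(1-2\eta)\rho(h)$. The data $(X_i,Y_i)$ are iid, and $\mathcal Z_m$ denotes the first $m$ of them. A passive algorithm $\mathcal A_p$ maps finite labeled sequences to classifiers.

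**Definition 2.** Let $U:\mathbb N\to\mathbb N$ satisfy $U(n)\ge n$. An active algorithm has *pool size* $U$ if, given budget $n$, it sees only $X_1,\dots,X_{U(n)}$ and adaptively requests at most $n$ of their labels. It may be randomized and may return any classifier.

The remaining definitions are those of Yang and Hanneke (2013). An algorithm *achieves label complexity* $\Lambda$ if its expected error is at most $\varepsilon$ whenever its budget (or sample size, if it is passive) is at least $\Lambda(\varepsilon,\mathcal D_{XY})$. A distribution is *nontrivial* for $\Lambda_p$ if $\Lambda_p(\eta+\varepsilon,\mathcal D_{XY})$ is finite for all $\varepsilon>0$ and is $\omega(\log^k(1/\varepsilon))$ for every $k$, as $\varepsilon\to0$.

**Definition 3.** A meta-algorithm $\mathcal A_a$ is a *universal activizer* for $(\mathbb C,H)$ if the following holds for every passive algorithm $\mathcal A_p$ and every label complexity $\Lambda_p$ it achieves. The active algorithm $\mathcal A_a(\mathcal A_p,\cdot)$ achieves some $\Lambda_a$ such that each nontrivial $\mathcal D_{XY}\in\mathrm{UniformNoise}(\mathbb C;H)$ has a constant $c\ge1$ with
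$$\Lambda_a(\eta+c\varepsilon,\mathcal D_{XY})=o\big(\Lambda_p(\eta+\varepsilon,\mathcal D_{XY})\big).$$

Constants in asymptotic notation may depend on $\mathbb C$ and $\mathcal D_{XY}$. Define
$$\rho_p(M)=\sup_{m\ge M}\mathbb E\,\rho(\mathcal A_p(\mathcal Z_m)).$$
To verify Definition 3, it suffices to find, for each $\mathcal A_p$ and $\mathcal D_{XY}$, constants $C,\gamma>0$ and a function $\phi(n)=\omega(n)$ such that the output $\hat h$ satisfies
$$\mathbb E\,\rho(\hat h)\le C\rho_p(\phi(n))+e^{-n^\gamma}\qquad\text{for all large }n.\tag{1}$$
Indeed, let $M=\Lambda_p(\eta+\varepsilon,\mathcal D_{XY})$. The expected excess error is at most $(C+1)\varepsilon$ once $\phi(n)\ge M$ and $n\ge\log^{1/\gamma}(1/\varepsilon)$. For a nontrivial distribution, both conditions hold for all $n$ beyond some $o(M)$.

### 2.1. Summary of Results

Say that $\mathbb C$ *contains thresholds* if $\mathcal X$ has a measurable copy of $[0,1]$ on which $\mathbb C$ realizes every classifier $h_t$, $t\in[0,1]$, where $h_t(x)=+1$ iff $x\ge t$. Intervals, halfspaces and axis-aligned rectangles are examples. For such VC classes and nonempty Borel $H$, we obtain the following dichotomy.

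| Possible noise rates $H$ | A universal activizer exists if | None exists if |
|---|---|---|
| Countable | $U(n)=\omega(n)$ | $U(n)=O(n)$ |
| Uncountable | $U(n)\ge\exp(n^\gamma)$ for some $\gamma>0$ | $\log U(n)=n^{o(1)}$ |

The main lower bound (Theorem 3) couples the digits of the noise rate to much finer digits of the target. The pool is too small to contain points that reveal those target digits directly, so they can be learned only through the noise rate. All labels are equally informative about that rate, and choosing among them gains nothing.

The matching upper bound (Theorem 1) follows the plan of Yang and Hanneke (2013), with the search for disagreements truncated. Truncation adds an error of roughly $1/U(n)$.

For countable $H$ (Theorem 2), we must remove that additive term, although the passive error may be far too small to detect in the pool. We use the tournament winner to label a new sample and run the passive algorithm again. We then test the result for stability under fresh draws of the artificial noise. This test replaces a comparison on noisy labels, which would fail too often.

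## 3. Candidate Classifiers from Shatterable Sets

Throughout Sections 3 and 4, assume $U(n)=\omega(n)$ and set
$$\ell=\Big\lfloor\frac n{2d+5}\Big\rfloor,\qquad m=\Big\lfloor\min\big\{n\log n,\sqrt{nU(n)}\big\}\Big\rfloor,\qquad u=\Big\lfloor \frac{U(n)}2\Big\rfloor .$$
Then $m=\omega(n)$ and $m=o(u)$. A *fresh* point is a pool point not yet examined. Each meta-algorithm below requests at most $(2d+5)\ell\le n$ labels and examines $u+O(m)$ points, which is at most $U(n)$ for large $n$. For the finitely many other $n$, it returns an arbitrary classifier.

A set $V$ *shatters* a $k$-tuple if it realizes all $2^k$ labelings of it. Every nonempty $V$ shatters the empty tuple. Let $V[(x,y)]=\{h\in V:h(x)=y\}$.

The next subroutine combines the inference rule of Hanneke (2012) with the re-noising of Yang and Hanneke (2013). We include its analysis because we need a version that uses only $O(m)$ points.

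> **Subroutine 1**
>
> 1. Request the labels of $\ell$ fresh points, with empirical error $\widehat{\mathrm{er}}$. Let $\hat\eta=\min_{h\in\mathbb C}\widehat{\mathrm{er}}(h)$ and $V=\{h\in\mathbb C:\widehat{\mathrm{er}}(h)\le\hat\eta+\ell^{-1/4}\}$. Perform Steps 2–5 for each $k=0,\dots,d$.
> 2. Take $\ell$ fresh $k$-tuples $S_1,\dots,S_\ell$, and let $I=\{i:V\text{ shatters }S_i\}$.
> 3. Call $y$ *plausible* at $x$ if $V[(x,y)]$ shatters $S_i$ for at least $3|I|/4$ indices $i$. Let $g_k(x)=y$ if $y$ is the only plausible label, and $g_k(x)=\bot$ otherwise.
> 4. Let $\hat\alpha_k$ be the fraction of $\ell$ fresh points with $g_k=\bot$. Set $m_k=\min\{m,\lfloor\ell/(2\hat\alpha_k+2\ell^{-1/4})\rfloor\}$.
> 5. Take $m_k$ fresh points and request the labels of those with $g_k=\bot$. If there are more than $\ell$ such points, label them $+1$ without any requests.

For $\theta\in[0,1]$, let $R_k(\theta)$ be the sample from Step 5, completed by giving each remaining point $x$ the label $g_k(x)$, flipped independently with probability $\theta$.

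**Lemma 1.** *For each $\mathcal D_{XY}\in\mathrm{UniformNoise}(\mathbb C;[0,1/2))$, there are $k^*\le d$ and $\phi(n)=\omega(n)$, with $\phi(n)\le m$, such that:*

*(a) $|\hat\eta-\eta|\le\ell^{-1/4}/4$ with probability $1-e^{-\Omega(\sqrt n)}$;*

*(b) for every $\mathcal A_p$ and every deterministic $\theta\in[0,\eta]$ with $\eta-\theta\le1/m$,*
$$\mathbb E\,\rho\big(\mathcal A_p(R_{k^*}(\theta))\big)\le e^2\rho_p(\phi(n))+e^{-\Omega(\sqrt n)}.$$

*Proof.* By the uniform convergence inequality of Vapnik and Chervonenkis (1971), $\sup_{h\in\mathbb C}|\widehat{\mathrm{er}}(h)-\mathrm{er}(h)|>t$ has probability at most $8(\ell+1)^de^{-\ell t^2/32}$. Taking $t=\ell^{-1/4}/4$ proves (a). Write $B(r)=\{h\in\mathbb C:\rho(h)\le r\}$. On the same event,
$$B(\ell^{-1/4}/2)\subseteq V\subseteq B(r_n),\qquad r_n=2\ell^{-1/4}/(1-2\eta).$$

Let $P_k(r)=\mathcal D^k(S:B(r)\text{ shatters }S)$. Since $P_0\equiv1$ and $P_{d+1}\equiv0$, there is a largest $k=k^*\le d$ for which $p=\lim_{r\to0}P_k(r)$ is positive. The set $\mathcal S$ of $k$-tuples shattered by every $B(r)$, $r>0$, has measure $p$. Also $P_{k+1}(r_n)\to0$.

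By Hoeffding's inequality, the following hold with probability $1-e^{-\Omega(\sqrt n)}$:

- At least $0.9p\ell$ of the $S_i$ lie in $\mathcal S$.
- At most $1.1p\ell$ of the $S_i$ are shattered by $B(r_n)$.
- $\ell^{-1}\sum_i\mathcal D\big(x:B(r_n)\text{ shatters }(S_i,x)\big)\le P_{k+1}(r_n)+\ell^{-1/4}$.
- $|\hat\alpha_k-\mathcal D(g_k=\bot)|\le\ell^{-1/4}$.

Condition on an outcome of Steps 1–4 for which all these events occur. Then $0.9p\ell\le|I|\le1.1p\ell$.

Fix $S_i\in\mathcal S$. For arbitrarily small $r$, some $2^k$ members of $B(r)\subseteq V$ shatter $S_i$, and they all agree with $f$ outside a set of measure at most $2^kr$. Hence $V[(x,f(x))]$ shatters $S_i$ for almost every $x$. Since $0.9>\frac34\cdot1.1$, the label $f(x)$ is plausible almost everywhere. Thus $g_k(x)\in\{f(x),\bot\}$ almost everywhere.

If both labels are plausible at $x$, then $V$ shatters $(S_i,x)$ for at least $|I|/2\ge0.45p\ell$ indices. By Markov's inequality,
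$$\mathcal D(g_k=\bot)\le\alpha_n:=\frac{P_{k+1}(r_n)+\ell^{-1/4}}{0.45p}\longrightarrow0.$$
It follows that
$$m_k\ge\phi(n):=\min\big\{m,\lfloor\ell/(2\alpha_n+4\ell^{-1/4})\rfloor\big\}=\omega(n).$$

Moreover, $m_k\mathcal D(g_k=\bot)\le\ell/2$. By a Chernoff bound, the cap in Step 5 is exceeded with probability at most $e^{-\ell/6}$, so we may ignore it at that cost. Given the points, the labels of $R_k(\theta)$ are then independent corruptions of $f$, each at rate $\eta$ or $\theta$. Any label sequence is at most
$$\Big(\frac{1-\theta}{1-\eta}\Big)^{m_k}\le(1+2/m)^m\le e^2$$
times as likely as it is under $\mathcal D_{XY}$. This proves (b). ∎

## 4. Active Meta-algorithms for a Limited Pool

**A Tournament in a Finite Pool.** We first run the knockout tournament of Yang and Hanneke (2013) on one finite set of points.

> **Subroutine 2** (input: $N$ classifiers)
>
> 1. Take $u$ fresh points, to be shared by all matches. Let $b=\lfloor\ell/N\rfloor$.
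> 2. In a match, request the labels of the first $b$ points on which the two classifiers disagree, or of all such points if there are fewer. The classifier with fewer mistakes advances, with ties broken arbitrarily.
> 3. Return the winner $g$ of a knockout tournament with at most $L=\max\{1,\lceil\log_2N\rceil\}$ rounds.

**Lemma 2.** *Under uniform noise, fix the input classifiers and let $\rho^*$ be their smallest $\rho$ value. Put $\beta=(1-2\eta)^2/(96L^2)$. Then*
$$\mathbb P(\rho(g)>s)\le N^2\big(e^{-\beta us}+e^{-\beta b}\big)\qquad\text{for all }s\ge3\rho^*,\tag{2}$$
$$\mathbb E\,\rho(g)\le3\rho^*+\frac{1+2\log N}{\beta u}+N^2e^{-\beta b}.\tag{3}$$

*Proof.* We may assume $s>0$. Call a pair $(h,h')$ *separated* if $\rho(h')\ge(1+1/L)\rho(h)$ and $\rho(h')\ge s/3$. For such a pair, let $\Delta=\mathcal D(h\ne h')$. Then $\Delta\le2\rho(h')$ and $\rho(h')-\rho(h)\ge\rho(h')/(2L)$.

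At a random point of disagreement, the label agrees with $h$ with probability $1/2+\psi$, where
$$\psi=\frac{(1-2\eta)(\rho(h')-\rho(h))}{2\Delta}\ge\frac{1-2\eta}{8L},\qquad \Delta\psi\ge\frac{(1-2\eta)s}{12L}.$$
The number $T$ of disagreements among the $u$ points is $\mathrm{Binomial}(u,\Delta)$. By Hoeffding's inequality, $h'$ would win or tie a match with probability at most
$$\mathbb E\,e^{-2\psi^2\min\{b,T\}}\le e^{-2\psi^2b}+e^{-u\Delta\psi^2}\le e^{-\beta b}+e^{-\beta us}.$$
Here we used $1-e^{-2\psi^2}\ge\psi^2$, which holds because $\psi\le1/2$.

Suppose this happens for no separated pair. Follow the bracket upward from the best input. By induction, the survivor after $i$ rounds has $\rho\le(s/3)(1+1/L)^i$, so $\rho(g)\le s$. A union bound over all pairs gives (2), and integrating (2) gives (3). ∎

> **Meta-Algorithm 1**
>
> 1. Run Subroutine 1.
> 2. Form $\mathcal A_p(R_k(\theta))$ for every $k\le d$ and every multiple $\theta\in[0,1]$ of $1/m$ within $\ell^{-1/4}$ of $\hat\eta$.
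> 3. Return the output of Subroutine 2 on these classifiers.

**Theorem 1.** *Let $\mathbb C$ be a VC class and $U(n)=\omega(n)$. For every $\mathcal A_p$ and every $\mathcal D_{XY}\in\mathrm{UniformNoise}(\mathbb C;[0,1/2))$, there is $\phi(n)=\omega(n)$ such that, for large $n$, Meta-Algorithm 1 satisfies*
$$\mathbb E\,\rho(\hat h)\le3e^2\rho_p(\phi(n))+O\Big(\frac{\log^3n}{U(n)}\Big)+e^{-n^{1/5}}.\tag{4}$$
*If $U(n)\ge\exp(n^\gamma)$ for some $\gamma>0$ and all large $n$, it is a universal activizer for $(\mathbb C,[0,1/2))$.*

*Proof.* On the event of Lemma 1(a), for large $n$, the grid contains $\theta=\lfloor\eta m\rfloor/m$. Lemma 1(b) therefore gives $\mathbb E\rho^*\le e^2\rho_p(\phi(n))+e^{-\Omega(\sqrt n)}$. We have $N=O(n^{3/4}\log n)$, so $b=\Omega(n^{1/4}/\log n)$ and $\beta=\Omega(1/\log^2n)$. Substituting in (3) proves (4). Under the last hypothesis, (4) implies (1). ∎

**Retraining with a Stability Test.** We now remove the middle term of (4) when the noise rate is known. The tournament winner $g$ labels a new sample, except where a nearby candidate disagrees with it. If the passive algorithm is very accurate, this usually yields a genuine sample from $\mathcal D_{XY}$. Otherwise a few labels may be inferred wrongly, and the passive algorithm may then return anything.

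To detect the second situation, we redraw the artificial noise. A redraw undoes the effect of $J$ wrong inferences with probability $2^{-O(J)}$, so enough redraws will expose a bad output.

> **Subroutine 3** (input: a rate $\theta$, candidates $h_0,\dots,h_d$, and a classifier $g$)
>
> 1. Take $m$ fresh *training points*. Call $h_k$ *near* if it disagrees with $g$ on at most $\ell$ of them. Let $Q$ consist of the training points where some near $h_k$ disagrees with $g$, and request their labels.
> 2. Let $a_1,a_2,\dots$ be the outputs of $\mathcal A_p$ on successive labelings of the training points. Points in $Q$ keep their requested labels. Every other point $x$ receives $g(x)$, flipped with probability $\theta$, independently across points and labelings.
> 3. Take $m$ fresh *test points*. Let $T$ be the number of them on which $a_1\neq g$.
> 4. If $\theta>0$, accept when $a_1,\dots,a_{2^T}$ agree on every test point. If $\theta=0$, request the labels of the first $\min\{T,\ell\}$ test points where $a_1\ne g$, and accept when $a_1$ is correct on all of them.
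> 5. Return $a_1$ upon acceptance, and $g$ otherwise.

For the analysis, fix the inputs, suppose $\theta=\eta$, and put $G=\rho(g)$. Let $\mathcal F$ consist of the training points and their requested labels. Let $J$ count the training points outside $Q$ where $g\ne f$.

Define $a_i^\circ$ as in Step 2, with the same $Q$ and the same flips, but with $f(x)$ in place of $g(x)$. The set $Q$ does not depend on the training labels, so each $a_i^\circ$ has the law of $\mathcal A_p(\mathcal Z_m)$. Write
$$\bar\rho=\mathbb E[\rho(a_1^\circ)\mid\mathcal F],\qquad \varepsilon_m=\mathbb E\bar\rho=\mathbb E\,\rho(\mathcal A_p(\mathcal Z_m)).$$

**Lemma 3.** *Under uniform noise with $\theta=\eta$, there is a constant $C_1$, depending only on $\eta$, such that the output $\hat h$ of Subroutine 3 satisfies:*

*(a) $\mathbb E\big[\rho(\hat h)\mathbb 1[J=0]\big]\le2\varepsilon_me^{2mG}$;*

*(b) $\mathbb E[\rho(\hat h)\mid\mathcal F]\le C_1\big(G+\bar\rho+(J+1)/m\big)+2^{-\ell}$.*

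*Proof.* (a) Let $W(h)$ count the test points where $h\ne f$. When $J=0$, we have $a_i=a_i^\circ$ for all $i$. Rejection then implies that $W(a_i^\circ)\ge1$ for some $i\le2^{W(g)}$. Indeed, if $W(a_1)=0$, then $T=W(g)$, and rejection requires one of $a_2,\dots,a_{2^T}$ to err on a test point.

The $a_i^\circ$ are identically distributed and independent of the test points. Hence
$$\mathbb P(J=0,\text{ reject})\le\mathbb E\big[2^{W(g)}W(a_1^\circ)\big]\le2m\varepsilon_m(1+G)^{m-1}.$$
The expectation in (a) is thus at most $\varepsilon_m(1+2mGe^{mG})\le2\varepsilon_me^{2mG}$.

(b) Condition on $\mathcal F$ and $a_1$, and put $r=\rho(a_1)$.

First let $\eta>0$, and set $\kappa=\log_2((1-\eta)/\eta)$. Since $\rho(\hat h)\le\max\{r,G\}$, we need only consider
$$r>\max\{3G,\;4\bar\rho,\;8(\kappa J+2)/m\}.$$
Call a classifier *good* if its $\rho$ value is at most $r/2$. For $i\ge2$, Markov's inequality shows that $a_i^\circ$ is good with probability at least $1/2$. The label distributions defining $a_i$ and $a_i^\circ$ differ in $J$ coordinates, each with likelihood ratio at least $2^{-\kappa}$. So $a_2,a_3,\dots$ are independently good, each with probability at least $2^{-\kappa J-1}$.

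Put $T_0=\lceil mr/4\rceil$. Acceptance requires one of three events.

- *$T\le mr/4$.* Since $\mathcal D(a_1\ne g)\ge r/2$, a Chernoff bound gives probability at most $e^{-mr/16}$.
- *None of $a_2,\dots,a_{2^{T_0}}$ is good.* This has probability at most $\exp(-2^{T_0-\kappa J-2})\le\exp(-2^{mr/8})\le e^{-mr/8}$.
- *The first good $a_i$ agrees with $a_1$ on every test point.* That classifier is independent of the test points and differs from $a_1$ on measure at least $r/2$. The probability is at most $e^{-mr/2}$.

The conditional expectation of $\rho(\hat h)$ is therefore at most $G+3re^{-mr/16}\le G+18/m$.

Now let $\eta=0$. We may assume $r>3G$. At a random point where $a_1\ne g$, the classifier $a_1$ is correct with probability at most $G/(r-G)\le1/2$. So acceptance has probability at most
$$\mathbb E\,2^{-\min\{T,\ell\}}\le2^{-\ell}+e^{-mr/4}.$$
The conditional expectation of $\rho(\hat h)$ is then at most $G+2/m+2^{-\ell}$. ∎

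For countable $H$, we identify the rate from a fixed enumeration, in the manner of Cover (1973).

> **Meta-Algorithm 2**
>
> 1. Run Subroutine 1. Let $\theta$ be the first element of $H$ within $\ell^{-1/4}$ of $\hat\eta$, or $0$ if there is none.
> 2. Let $h_k=\mathcal A_p(R_k(\theta))$ for $k=0,\dots,d$. Obtain $g$ by running Subroutine 2 on these classifiers.
> 3. Return the output of Subroutine 3 on $\theta,h_0,\dots,h_d,g$.

**Theorem 2.** *For every VC class $\mathbb C$, every countable $H\subseteq[0,1/2)$, and every $U(n)=\omega(n)$, Meta-Algorithm 2 is a universal activizer for $(\mathbb C,H)$ with pool size $U$.*

*Proof.* Only finitely many elements precede $\eta$ in the enumeration. By Lemma 1(a), $\theta=\eta$ with probability $1-e^{-\Omega(\sqrt n)}$, so we analyze the algorithm with $\theta$ set to $\eta$.

Condition on $h_0,\dots,h_d$, and let $h^*$ be the best of them, with $\rho^*=\rho(h^*)$. In Lemma 2, $N$ and $\beta$ are now constants and $b=\Omega(n)$. Since $m=o(u)$ and $m\le n\log n$, for large $n$ we have
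$$\beta u\ge4m,\qquad \mathbb EG\le3\rho^*+1/m.$$
We claim that, with constants independent of the candidates,
$$\mathbb E\,\rho(\hat h)\le O(\rho^*+\varepsilon_m)+e^{-\Omega(\sqrt n)}.\tag{5}$$

*Case 1: $\rho^*\ge1/m$.* Since $\mathbb E[J\mid g]\le mG$, Lemma 3(b) gives $\mathbb E\rho(\hat h)\le C_1(9\rho^*+\varepsilon_m)+2^{-\ell}$.

*Case 2: $\rho^*<1/m$.* Let $G_0=\sqrt n/m$. By (2), $\mathbb P(G>G_0)=e^{-\Omega(\sqrt n)}$. Also by (2),
$$\mathbb E\big[e^{2mG}\mathbb 1[G\le G_0]\big]\le e^6+\int_{3/m}^{G_0}2me^{2ms}\,\mathbb P(G>s)\,ds\le e^6+N^2+N^2e^{2\sqrt n-\beta b}=O(1).$$
By Lemma 3(a), the event $\{G\le G_0,\ J=0\}$ therefore contributes $O(\varepsilon_m)$.

If $G\le G_0$, then $m\mathcal D(h^*\neq g)\le1+\sqrt n\le\ell/2$. Hence $h^*$ is near except with probability $e^{-\ell/6}$.

It remains to treat the event that $h^*$ is near and $J\ge1$. Given $g$, this event is determined by $\mathcal F$. Let $J^*$ count the training points where $h^*\ne f$, so that $\mathbb E[J^*\mid g]=m\rho^*$. On the event, $g$ and $h^*$ agree on the training points outside $Q$. Thus $1\le J\le J^*$, and
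$$G+(J+1)/m\le(G+2/m)J^*.$$
By Lemma 3(b) and $\mathbb EG\le4/m$, this event contributes at most $C_1(6\rho^*+\varepsilon_m)+2^{-\ell}$. This proves (5).

Finally, average over the candidates. Lemma 1(b) bounds $\mathbb E\rho^*$, and $\varepsilon_m\le\rho_p(\phi(n))$ because $\phi(n)\le m$. So (1) holds. ∎

## 5. Main Result: No Universal Activizer with a Small Pool

We now show that uncountably many possible rates force a much larger pool. The active algorithm in the next theorem may be designed with full knowledge of the passive algorithm and of the marginal distribution. Recall that a set of reals is *perfect* if it is closed and has no isolated points.

**Theorem 3.** *Let $\mathbb C$ be the thresholds on $[0,1]$. Suppose $H\subseteq[0,1/2)$ contains a nonempty perfect set, and $\log U(n)=n^{o(1)}$. Then there is a passive algorithm achieving a label complexity $\Lambda_p$ with the following property. For every active algorithm with pool size $U$, achieving a label complexity $\Lambda_a$, some $\mathcal D_{XY}\in\mathrm{UniformNoise}(\mathbb C;H)$ has uniform marginal, is nontrivial for $\Lambda_p$, and satisfies*
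$$\limsup_{\varepsilon\to0}\frac{\Lambda_a(\eta+c\varepsilon,\mathcal D_{XY})}{\Lambda_p(\eta+\varepsilon,\mathcal D_{XY})}\ge1\qquad\text{for every }c\ge1.$$

We first record that a small relative increase in the number of coin tosses can reduce a testing error by a large factor. In this section, $m$ denotes a generic sample size.

**Lemma 4.** *For each $j\ge1$, there are $z_j>0$ and $q_j\in(0,1/4]$ with the following property. Fix $\pi\in(0,1)$, and for $\delta>0$ put*
$$n=\lceil4\pi(1-\pi)z_j^2/\delta^2\rceil,\qquad n^+=\lceil(1+1/j)n\rceil.$$
*Suppose $\delta$ is sufficiently small, $|\mu-\pi|\le\delta$, and $\pi_0,\pi_1$ are within $2/n$ of $\mu-\delta/2$ and $\mu+\delta/2$, respectively. Then:*

*(a) for every $m\ge n^+$, comparing the mean of $m$ tosses with $\mu$ distinguishes bias $\pi_0$ from bias $\pi_1$ with both error probabilities at most $q_j$;*

*(b) every test between these biases that uses $n$ tosses has error probabilities summing to at least $jq_j$.*

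*Proof.* Let $\Phi$ be the standard normal distribution function. The ratio $\Phi(-z)/\Phi(-z\sqrt{1+1/j})$ tends to infinity with $z$. Choose $z_j$ so that
$$q_j:=2\Phi\big(-z_j\sqrt{1+1/j}\big)\le1/4,\qquad \Phi(-z_j)\ge2jq_j.$$
As $\delta\to0$, we have $1/n=O(\delta^2)$. Hence $\sqrt n\,|\pi_i-\mu|/\sqrt{\pi_i(1-\pi_i)}\to z_j$, uniformly over the allowed parameters. By the Berry–Esseen theorem, the errors in (a) are at most $q_j/2+o(1)$, uniformly in $m\ge n^+$.

For (b), the likelihood ratio is monotone in the sample mean, so an optimal test compares that mean with a cutoff. If the cutoff is at most $\mu$, the test errs under $\pi_0$ whenever the mean exceeds $\mu$. Otherwise it errs under $\pi_1$ whenever the mean is at most $\mu$. Each of these probabilities tends to $\Phi(-z_j)\ge2jq_j$. ∎

*Proof of Theorem 3.* Let $K\subseteq H$ be nonempty and perfect.

**The distributions.** We assign a rate $\eta_\sigma\in K\cap(0,1/2)$ and a point $t_\sigma$ to every finite binary string $\sigma$. For the empty string, take any such rate and the point $0$.

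Given $\eta_\sigma$ and $t_\sigma$, write $j=|\sigma|+1$. Choose another point of $K\cap(0,1/2)$ at a small distance $\delta_\sigma>0$ from $\eta_\sigma$. Name these two rates $\eta_{\sigma0}<\eta_{\sigma1}$, and let $\mu_\sigma$ be their midpoint. Obtain $n_\sigma,n_\sigma^+$ from Lemma 4 with $\pi=\eta_\sigma$ and $\delta=\delta_\sigma$. Define
$$w_\sigma=\frac1{2U(n_\sigma)},\qquad \varepsilon_\sigma=3q_jw_\sigma,\qquad I_\sigma=[t_\sigma,t_\sigma+w_\sigma],$$
and set $t_{\sigma0}=t_\sigma$ and $t_{\sigma1}=t_\sigma+w_\sigma/2$.

We take $\delta_\sigma$ small enough that the following conditions hold.

- **(C1)** Lemma 4 applies, $n_\sigma\ge j$, and $2/n_\sigma\le\delta_\sigma/4$.
- **(C2)** If $\sigma$ has parent $\tau$, then $\delta_\sigma\le\min\{\delta_\tau/2,\,1/(2n_\tau)\}$ and $w_\sigma\le q_{j-1}w_\tau$.
- **(C3)** $\sum_\tau\exp(-n_\sigma\delta_\tau^2/8)\le q_jw_\sigma$, where $\tau$ ranges over the proper prefixes of $\sigma$.
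- **(C4)** $n_\sigma\ge\log^j(1/\varepsilon_\sigma)$ and $q_j\ge1/\log n_\sigma$.

This is possible because $K$ has no isolated points. As $\delta_\sigma\to0$ with the earlier choices fixed, we have $n_\sigma=\Theta(\delta_\sigma^{-2})$, $w_\sigma\to0$, and $\log(1/w_\sigma)=n_\sigma^{o(1)}$. The last relation is the only use of the growth hypothesis on $U$.

By (C2), $I_{\sigma0}$ lies in the first quarter of $I_\sigma$, and $I_{\sigma1}$ lies in the third. Each infinite binary sequence $\xi$ thus determines a point $t_\xi$, common to the intervals of all its prefixes. The rates of its prefixes converge to some $\eta_\xi\in K$. Let $\mathcal D^\xi$ have uniform marginal, target $h_{t_\xi}$, and rate $\eta_\xi$.

If $\xi$ extends $\sigma i$, summing the gaps in (C2) gives $|\eta_\xi-\eta_{\sigma i}|\le1/n_\sigma$. Also $\rho(h_{t_\sigma})\le w_\sigma\le1/n_\sigma$. Therefore, under $\mathcal D^\xi$,
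$$|\mathrm{er}(h_{t_\sigma})-\eta_{\sigma i}|\le2/n_\sigma.\tag{6}$$

**The passive algorithm.** Given $m$ examples, $\mathcal A_p$ starts at the empty string and takes $m$ steps. From $\sigma$, it moves to $\sigma0$ if the empirical error of $h_{t_\sigma}$ is at most $\mu_\sigma$, and to $\sigma1$ otherwise. It returns the threshold of the last string reached.

Fix $\xi$, a prefix $\sigma$ with $j=|\sigma|+1$, and $m\ge n_\sigma^+$. Since $m\ge j$, the walk takes at least $j$ steps. There are three possibilities.

- *It leaves $\xi$ at a proper prefix $\tau$ of $\sigma$.* By (6), (C1) and Hoeffding's inequality, the comparison at $\tau$ fails with probability at most $\exp(-m\delta_\tau^2/8)$. By (C3), these probabilities sum to at most $q_jw_\sigma$.
- *It first leaves $\xi$ at $\sigma$.* By (6) and Lemma 4(a), this has probability at most $q_j$. The output then has $\rho\le w_\sigma$.
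- *It reaches the correct child of $\sigma$.* By (C2), the output then has $\rho\le q_jw_\sigma$.

Adding the three contributions gives
$$\rho_p(n_\sigma^+)\le3q_jw_\sigma=\varepsilon_\sigma.\tag{7}$$

By (C2), the numbers $\varepsilon_\sigma$ decrease strictly to zero along $\xi$. For $\varepsilon>0$, define $\Lambda_p(\eta_\xi+\varepsilon,\mathcal D^\xi)=n_\sigma^+$, where $\sigma$ is the shortest prefix of $\xi$ with $\varepsilon_\sigma\le\varepsilon$. Set $\Lambda_p=\infty$ on all other arguments. By (7), $\mathcal A_p$ achieves $\Lambda_p$. For $\varepsilon<1$, (C4) gives $n_\sigma^+\ge\log^j(1/\varepsilon)$, and $j\to\infty$ as $\varepsilon\to0$. Hence every $\mathcal D^\xi$ is nontrivial.

**The active algorithm.** Fix an active algorithm with pool size $U$. Let $E_\sigma(\xi)$ be the expected $\rho$ value of its output under $\mathcal D^\xi$ with budget $n_\sigma$. Take any $\xi^0$ extending $\sigma0$ and any $\xi^1$ extending $\sigma1$.

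The pool has the same law under both distributions. It misses $I_\sigma$ with probability at least $1-U(n_\sigma)w_\sigma=1/2$. Condition on such a pool and on the algorithm's internal randomness.

Both targets agree with $h_{t_\sigma}$ on the whole pool. Each new label request therefore reveals only one new noise bit, whose law does not depend on the point selected. So the algorithm can be simulated from $n_\sigma$ tosses of a coin with bias $\eta_{\xi^0}$ or $\eta_{\xi^1}$, by the same procedure in both cases.

The two targets disagree throughout the interior of the second quarter of $I_\sigma$. Turn the algorithm into a test by declaring for a target with which its output agrees on at least half of that quarter. A wrong declaration implies $\rho\ge w_\sigma/8$. By Lemma 4(b),
$$E_\sigma(\xi^0)+E_\sigma(\xi^1)\ge\frac12\cdot\frac{w_\sigma}8\cdot jq_j.\tag{8}$$

Take infima over $\xi^0$ and $\xi^1$ separately. It follows that $\sigma$ has a child such that *every* $\xi$ extending that child satisfies
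$$E_\sigma(\xi)\ge jq_jw_\sigma/32=j\varepsilon_\sigma/96.\tag{9}$$
Always moving to such a child produces a single $\xi$ for which (9) holds at every prefix.

Fix $c\ge1$. At all sufficiently long prefixes of this $\xi$, the expected excess error with budget $n_\sigma$ is at least $(1-2\eta_\xi)j\varepsilon_\sigma/96>c\varepsilon_\sigma$. Consequently,
$$\frac{\Lambda_a(\eta_\xi+c\varepsilon_\sigma,\mathcal D^\xi)}{\Lambda_p(\eta_\xi+\varepsilon_\sigma,\mathcal D^\xi)}\ge\frac{n_\sigma}{n_\sigma^+}\longrightarrow1.\qquad∎$$

The proof also shows that the middle term of (4) is optimal up to logarithmic factors when $\log U(n)=n^{o(1)}$. By (9) and (C4), the expected $\rho$ value at the budgets $n=n_\sigma$ is eventually at least $1/(U(n)\log n)$. By (7), the other two terms of (4) are a vanishing fraction of that expected value.

It remains to rule out linear pools when the rate is known.

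**Proposition 1.** *Let $\mathbb C$ be the thresholds on $[0,1]$ and let $\eta\in[0,1/2)$. No universal activizer for $(\mathbb C,\{\eta\})$ has pool size $O(n)$.*

*Proof.* Take the uniform marginal, and let $\mathcal A_p$ be empirical risk minimization. Suppose its threshold lies more than $s$ to the right of the target $t$. Let $B\sim\mathrm{Binomial}(m,s)$ count the sample points in $[t,t+s]$. For some $k\ge B$, at least half of the first $k$ labels to the right of $t$ must have been flipped. With $\lambda=e^{-(1-2\eta)^2/2}$, Hoeffding's inequality bounds the probability of this by
$$\mathbb E\lambda^B/(1-\lambda)\le e^{-(1-\lambda)ms}/(1-\lambda).$$
The left side of $t$ is symmetric. Integrating shows that $\mathcal A_p$ achieves $\Lambda_p(\eta+\varepsilon,\cdot)=\lceil C/\varepsilon\rceil$ on these distributions, for a constant $C$ depending on $\eta$. They are all nontrivial for this $\Lambda_p$.

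Now suppose $U(n)\le An$. Use the nested intervals above with $w_\sigma=4^{-j}$, budgets $n_\sigma=\lfloor4^j/(2A)\rfloor$, and the same rate $\eta$ on every branch. The two coins in the proof of (8) are now identical, so the testing errors sum to $1$. The same argument gives one target with $E_\sigma\ge4^{-j}/32$ at all sufficiently long prefixes.

For $\varepsilon_j=(1-2\eta)4^{-j}/(64c)$, we obtain $\Lambda_a(\eta+c\varepsilon_j,\cdot)>n_\sigma=\Omega(1/\varepsilon_j)$. Thus Definition 3 fails for every $c$. ∎

**Corollary 1.** *Let $\mathbb C$ be a VC class containing thresholds, and let $H\subseteq[0,1/2)$ be nonempty and Borel.*

*(a) If $H$ is countable, a universal activizer for $(\mathbb C,H)$ exists with every pool size $\omega(n)$, and with no pool size $O(n)$.*

*(b) If $H$ is uncountable, one exists whenever $U(n)\ge\exp(n^\gamma)$ for some $\gamma>0$ and all large $n$, and none exists when $\log U(n)=n^{o(1)}$.*

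*Proof.* The existence claims are Theorems 1 and 2. Every uncountable Borel set of reals contains a nonempty perfect set (Kechris, 1995, Theorem 13.6). The nonexistence claims then follow by placing the constructions of Theorem 3 and Proposition 1 on the copy of $[0,1]$ in $\mathcal X$. ∎

## 6. Conclusions

The theorem of Yang and Hanneke (2013) survives a restriction to $\exp(n^\gamma)$ unlabeled examples for every $\gamma>0$. For classes containing thresholds, it does not survive a restriction to $\exp(n^{o(1)})$. The obstruction is adaptation to a continuum of noise rates: for any countable set of rates, including the realizable case, every superlinear pool is enough.

Two limitations suggest further questions. The passive algorithm of Theorem 3 is built for the lower bound, and it would be useful to characterize the passive algorithms that can be activized with a polynomial pool. Also, Subroutine 3 may call the passive algorithm exponentially many times, and we have not determined whether polynomially many calls suffice for every superlinear pool.
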